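# Efficient Estimation of Spatial Autocorrelation from Sampled Networks with Large Sampled Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a spatial autoregression is observed on a sample of nodes, its exact likelihood depends on the links of all the unsampled nodes. We determine the order of the efficiency that is lost by not knowing those links. The model is Gaussian, nodes are sampled independently with a known probability $p$, and the network is fixed and has no dominant node. The answer depends on $\kappa$, a weighted harmonic mean of the expected sampled degrees. We construct a resummed maximum likelihood estimator (RMLE) from the sampled responses, links and degrees. If $\kappa$ exceeds a constant and the effective sample size diverges, its asymptotic risk is at most $1+C/\kappa$ times the information bound of an analyst who knows the entire network. It is therefore fully efficient as $\kappa\to\infty$, however slowly. No small autocorrelation, weak clustering or network formation model is assumed. Conversely, for nonzero autocorrelation and $p\le 1/2$, we construct directed networks on which every estimator has local asymptotic minimax risk at least $1+c/\kappa$ times that bound. For large $\kappa$, the worst-case loss is thus of exact order $1/\kappa$.

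**KEY WORDS:** Efficiency Bound; Network Sampling; Resummed Maximum Likelihood Estimator; Spatial Autocorrelation.

## 1. INTRODUCTION

The spatial autoregression model describes dependence between connected individuals through one parameter $\rho$. Its likelihood theory is well developed when the whole network is available (Lee, 2004). On a large social platform, however, a researcher usually holds only a sample of users, the links among them, and the degrees shown on their profiles. Treating this sample as a complete network can bias the estimate severely (Chen et al., 2013).

Zhou et al. (2017) asked how maximum likelihood should be carried out with such data. They noted that the exact likelihood of the sampled responses cannot be evaluated, because it contains every unobserved link. Its first order term in $\rho$ can be evaluated, and from it they derived a paired maximum likelihood estimator (PMLE). The discarded terms matter when friends share friends, and Section 3 gives a simple network on which PMLE is inconsistent. Their original question therefore remains. Can the precision of the exact likelihood be reached from the sampled data alone?

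Related work has mostly changed the data or added assumptions. Wang and Lee (2013) allow missing responses but take the network as known. Huang et al. (2019) and Hu et al. (2021) collect the first and second order neighbors of the sampled nodes. Li et al. (2023) justify the subnetwork likelihood when few links cross the boundary of the sample, which rules out ordinary random sampling. Chandrasekhar and Lewis (2011), Boucher and Houndetoungan (2025), and Sun and Zhang (2026) recover missing links through a parametric or nonparametric model of the network. We know of no earlier estimator that uses only the data of Zhou et al. (2017) and is shown to reach the precision of the exact likelihood on general networks.

We proceed by summing the entire expansion in $\rho$. When nodes have many sampled friends, the exact score is close to a sum over walks in the network. Each walk can be weighted by the inverse of its probability of being observed. Closeness alone is insufficient, because in a huge network even a small bias overwhelms the standard error. We therefore modify the sum so that its mean is exactly zero. Integrating it gives an objective function, whose maximizer we call the resummed maximum likelihood estimator (RMLE).

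The article makes two contributions, both for the Gaussian model with independent node sampling and no dominant node. First, when the effective sampled degree $\kappa$ exceeds a constant, RMLE loses at most a fraction $C/\kappa$ of the efficiency available with the whole network. A randomized version comes within any fixed tolerance of this in time nearly linear in the size of the data. Second, for $\rho\neq0$ and $p\le1/2$, no estimator improves the order $1/\kappa$ in the worst case. Thus the sampled degree, and not the sampling fraction, controls the worst-case value of the missing links.

Section 2 develops the estimator and states the theorems. Section 3 works through an example, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2. THE METHODOLOGY

### 2.1. Model Setup

Let $A=(a_{ij})$ be the adjacency matrix of a possibly directed network on $N$ nodes, with $a_{ii}=0$ and degrees $d_i=\sum_j a_{ij}\ge1$. Put $W=(a_{ij}/d_i)$. The responses satisfy

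$$Y=\rho WY+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I). \tag{2.1}$$

Both $\rho$ and $\sigma^2$ are unknown. We fix arbitrary constants $0<\rho_*<\bar\rho<1$, assume $|\rho|\le\rho_*$, and search over $\Theta=[-\bar\rho,\bar\rho]$. For a trial value $r$, write $B=I-rW$ and $\Sigma=(B^\top B)^{-1}$, so that $\mathrm{cov}(Y)=\sigma^2\Sigma(\rho)$. A dot denotes differentiation in $r$.

Each node enters the sample $S$ with known probability $p$, independently of the other nodes and of $Y$. Let $n=|S|$. The subscripts in $Y_1$ and $Z_{11}$ denote restriction to $S$ and $S\times S$. We observe $Y_1$, $A_{11}$ and $(d_i:i\in S)$, and hence $W_{11}$. The network and $p$ may vary with $N$. Define

$$F_1=\sum_{i=1}^N d_i^{-1},\qquad F_2=\sum_{i=1}^N d_i^{-2},\qquad \nu=p^2F_1,\qquad \kappa=pF_1/F_2. \tag{2.2}$$

We call $\nu$ the *effective sample size* and $\kappa$ the *effective sampled degree*. The latter is the harmonic mean of the numbers $pd_i$ with weights $1/d_i$. If all degrees equal $d$, then $\kappa=pd$.

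### 2.2. The Infeasible Likelihood

An analyst who knows $W$ can use the exact distribution $N(0,\sigma^2\Sigma_{11})$ of $Y_1$ given $S$. The scores for $\rho$ and $\log\sigma^2$ are

$$s_\rho=\tfrac12\{\sigma^{-2}Y_1^\top M^SY_1-\mathrm{tr}(M^S\Sigma_{11})\},\qquad s_\sigma=\tfrac12\{\sigma^{-2}Y_1^\top\Sigma_{11}^{-1}Y_1-n\},$$

where $M^S=\Sigma_{11}^{-1}\dot\Sigma_{11}\Sigma_{11}^{-1}$. The efficient score and information are

$$s^*=s_\rho-\frac{E(s_\rho s_\sigma)}{E(s_\sigma^2)}\,s_\sigma,\qquad \mathcal I=E(s^{*2}).$$

Our benchmark is this analyst's Cramér–Rao bound $1/\mathcal I$.

A sum over sampled intermediate nodes is roughly $p$ times the sum over all nodes. This suggests that $M^S$ is close to $M^*_{11}$, where

$$\Sigma_p=(1-p)I+p\Sigma,\qquad M^*=\Sigma_p^{-1}\dot\Sigma\,\Sigma_p^{-1}.$$

Lemma 2 makes this precise. The corresponding approximation to $\mathcal I$ is

$$\mathcal J=\tfrac12p^2\,\mathrm{tr}(M^*\dot\Sigma), \tag{2.3}$$

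the information about $\rho$ in one draw from $N(0,\Sigma_p)$. The same mixture of signal and white noise occurs in time series with randomly missing values (Parzen, 1963).

For $\tau\in\{0,p\}$, let $V_\tau=\tau I+(1-\tau)BB^\top$. Then $\Sigma_p^{-1}=B^\top V_p^{-1}B$. Also $B\dot\Sigma B^\top=H+H^\top$, with $H=WB^{-1}=WB^\top V_0^{-1}$. Consequently,

$$M^*=B^\top(P^*+P^{*\top})B,\qquad P^*=V_p^{-1}WB^\top V_0^{-1}V_p^{-1}. \tag{2.4}$$

### 2.3. Resummed Maximum Likelihood

We first replace $P^*$ by a polynomial with zero diagonal. Let $\Lambda$, $\gamma$ and $J$ be tuning constants. Obtain $W^{(j)}$ from $W$ by setting row $i$ to zero whenever $pd_i<\gamma j^2$. Let $\Pi$ be the diagonal indicator matrix of $\{i:pd_i\ge\gamma\}$, and put $B^{(1)}=I-rW^{(1)}$. With $X=W^{(j)}$, define

$$U^{(j)}_\tau=\Big(1-\frac1\Lambda\Big)I+\frac{1-\tau}{\Lambda}\big(rX+rX^\top-r^2XX^\top\big),\qquad R_\tau=\frac1\Lambda\sum_{j=0}^{J-1}U_\tau^{(j)}\cdots U_\tau^{(1)}, \tag{2.5}$$

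where the empty product is $I$. Without the trimming, $R_\tau$ would be a partial sum of the Neumann series for $V_\tau^{-1}$. Writing $Z^\circ=Z-\mathrm{diag}(Z)$, set

$$P=\Pi\big(R_pW^{(1)}B^{(1)\top}R_0^\top R_p^\top\big)^\circ\Pi,\qquad M=B^{(1)\top}PB^{(1)}. \tag{2.6}$$

Since $\Pi B^{(1)}=\Pi B$, we have $M=B^\top PB$. At $r=\rho$, therefore, $Y^\top MY=\varepsilon^\top P\varepsilon$ has mean exactly zero. Quadratic moments of this kind are used for complete networks by Lee (2007) and Lin and Lee (2010).

We next estimate $Y^\top MY$ from the sample. A *selector* of rate $q$ is a diagonal matrix whose diagonal entries independently equal $1/q$ with probability $q$, and $0$ otherwise. Build (2.6) outward from its factor $W^{(1)}$. Carry out multiplication by $R_\tau$ or $R_\tau^\top$ by applying $U_\tau^{(1)},U_\tau^{(2)},\dots$ in turn and adding the results. Make two changes along the way.

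1. Whenever the current matrix $Z$ is multiplied by $X\in\{W^{(j)},W^{(j)\top}\}$, use $XDZ$ in place of $XZ$, or $ZDX$ in place of $ZX$. Here $D$ is a new independent selector of rate $p/(25j^2)$.
2. In place of $Z^\circ$, use $Z-QZQ$, where $Q$ is diagonal with independent uniform signs.

The result $\tilde M$ has mean $M$. With two more selectors $D'$ and $D''$ of rate $p/25$, define

$$\psi(r)=p^2\,Y^\top D'\tilde M(r)D''Y .$$

The rates of all the selectors add up to at most $p(5+12\sum_j j^{-2})/25<p$. After adding one unused selector of suitable rate, the union of their supports has the distribution of $S$. We draw the selectors from their conditional distribution given that this union is $S$. Unconditionally they are then independent, so $E\{\psi(r)\mid Y\}=p^2Y^\top MY$. Every network factor in $\psi$ lies between two selectors, so $\psi$ uses only observed data. The device combines randomized Neumann series (Agarwal et al., 2017) with the random signs of Hutchinson (1989).

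Let $\Psi_L$ be the average of $L$ such draws, independent given the data, using the same random numbers for all $r$. Let $\Psi_\infty=E(\psi\mid S,Y)$. The RMLE is

$$\hat\rho=\mathop{\rm argmax}_{r\in\Theta}\ \ell(r),\qquad \ell(r)=\int_0^r\Psi_L(t)\,dt. \tag{2.7}$$

The case $L=\infty$ is explicit. A product of different selectors at node $i$ has mean one and vanishes unless $i\in S$. Its conditional mean given $S$ is therefore $1\{i\in S\}/p$. So $\Psi_\infty$ expands $Y^\top MY$ into walks, keeps those inside $S$, and weights a walk on $k$ distinct nodes by $p^{2-k}$. Up to the factor $p^2$, this is the Horvitz–Thompson weighting used for subgraph counts (Frank, 1978; Klusowski and Wu, 2018).

Finite $L$ is used for computation. Each value of $\psi$ needs $O(J)$ products of $W_{11}$ or its transpose with a vector, and $\psi$ is a polynomial of degree $O(J)$. With $n_e$ observed edges, $O\{LJ^2(n+n_e)\}$ operations give enough values to determine $\ell$.

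### 2.4. The Asymptotic Properties

Fix a known constant $C_0\ge2/(1-\bar\rho)$. We use two conditions.

**(C1) No Dominant Node.** Every column sum of $(I-\bar\rho W)^{-1}$ is at most $C_0$.

**(C2) Diverging Information.** $\nu\to\infty$.

Condition (C1) is the usual type of bound on column sums; see Lee (2004). It holds, for a suitable $C_0$, in all undirected networks whose degrees within each component differ by a bounded factor. It allows cliques and arbitrary clustering, but it excludes nodes of unbounded total influence. Condition (C2) allows $p\to0$.

**Theorem 1.** *Assume (C1) and take $\Lambda=4C_0$. There are constants $\gamma,c_1,\kappa_0,C$, depending only on $\bar\rho$ and $C_0$, such that the following hold whenever $\kappa\ge\kappa_0$, $J\ge c_1\log\kappa$ and $1\le L\le\infty$.*

*(a) We have $\nu/C\le\mathcal I\le C\nu$, $\ |\mathcal I/\mathcal J-1|\le C\kappa^{-1/2}$, and $E(\hat\rho-\rho)^2\le C/\nu$.*

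*(b) Under (C2),*

$$\mathcal I^{1/2}(\hat\rho-\rho)=\mathcal I^{-1/2}s^*+\Delta+O_p(\nu^{-1/2}),$$

*where $E\Delta=E(\Delta s^*)=0$ and $E\Delta^2\le C(\kappa^{-1}+L^{-1})$. Hence, for every fixed $b>0$, uniformly over these networks and over $(\rho,\sigma^2)$,*

$$E\min\{\mathcal I(\hat\rho-\rho)^2,\,b\}\le1+C/\kappa+C/L+o(1). \tag{2.8}$$

Since $\kappa\le N$, the choice $J=\lceil c_1\log N\rceil$ is always allowed. No relation between $\kappa$ and $\nu$ is required.

**Theorem 2.** *In the setting of Theorem 1(b), let $\kappa\to\infty$ and $L\to\infty$ (or $L=\infty$). Then $\mathcal I^{1/2}(\hat\rho-\rho)\to_d N(0,1)$. Moreover, $\hat{\mathcal I}=-n\Psi_L'(\hat\rho)/Y_1^\top Y_1$ satisfies $\hat{\mathcal I}/\mathcal I\to_p1$.*

Thus $\hat\rho\pm1.96\,\hat{\mathcal I}^{-1/2}$ is an asymptotic 95% confidence interval whose length matches the known-network bound. The last theorem shows that the term $C/\kappa$ in (2.8) cannot be improved in order.

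**Theorem 3.** *Fix $\rho_0$ with $0<|\rho_0|<\rho_*$. There are positive constants $h_0,c,C$, depending only on $\rho_0$ and $\bar\rho$, with the following property. Let $p\le1/2$, and let $h_1,\dots,h_m$ be any integers not smaller than $\max(h_0,1/p)$. There is a family $\mathcal W$ of directed networks satisfying (C1), with a common degree sequence and $m$ components. Component $k$ has between $2h_k$ and $3h_k$ nodes, with degrees between $h_k$ and $2h_k$. Under (C2), every possibly randomized estimator $\check\rho$ based on the sampled data satisfies, for every fixed $b>0$,*

$$\sup\ E\min\{\mathcal I(\check\rho-\rho)^2,\,b\}\ \ge\ 1+c/\kappa-4\pi^2/b-o(1). \tag{2.9}$$

*The supremum is over $W\in\mathcal W$ and $|\rho-\rho_0|+|\log\sigma^2|\le C(b/\nu)^{1/2}$.*

To compare the two bounds, fix $\kappa_1\ge\kappa_0$ and take every $h_k=\lceil\max(h_0,\kappa_1/p)\rceil$. Then $\kappa_1\le\kappa\le C\kappa_1$. Let $\nu\to\infty$ and then $b\to\infty$. For $p\le1/2$, the best worst-case normalized risk over networks satisfying (C1) and $\kappa\ge\kappa_1$ lies between $1+c/\kappa_1$ and $1+C/\kappa_1$. RMLE with $L\ge\kappa_1$ attains the upper bound.

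## 3. NUMERICAL ILLUSTRATION

Consider $m$ disjoint cliques of $d+1$ nodes. In each clique, $W$ has eigenvalue $1$ once and eigenvalue $-1/d$ with multiplicity $d$. Let $\kappa=pd\to\infty$ and $\nu=mp^2(d+1)/d\to\infty$.

PMLE is the ratio of $2Y_1^\top W_{11}Y_1$ to $\|W_{11}+W_{11}^\top\|_F^2$, computed from standardized responses. For $\sigma=1$, these quantities have means $2mp^2\{(1-\rho)^{-2}-(1+\rho/d)^{-2}\}$ and $4\nu$. Both have variance $O(\nu)$, and the sample variance of the responses tends to one. PMLE therefore converges to $\{(1-\rho)^{-2}-1\}/2$, which differs from $\rho$ unless $\rho=0$.

This example is outside the assumptions of Zhou et al. (2017). In fact, their two conditions cannot hold together as printed in the accepted manuscript. Their sparsity measure is at least $\sum_{i\in S}d_i^{-1}\ge\|W_{11}+W_{11}^\top\|_F^2/4$. Their (A1) makes the last quantity of order $n$, while their (A2) requires it to be $o(n^{1/2})$.

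By Theorem 2 and (2.3), RMLE is centered at $\rho$, with asymptotic standard deviation

$$(2\nu)^{-1/2}(1-\rho)\{p+(1-p)(1-\rho)^2\}.$$

Table 1 evaluates these formulas. No simulation is involved.

*Table 1: Limiting values for disjoint cliques with $p=0.1$*

| $\rho$ | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|
| Limit of PMLE | 0.117 | 0.281 | 0.520 | 1.500 |
| Limit of RMLE | 0.100 | 0.200 | 0.300 | 0.500 |
| $\sqrt\nu\times$ standard deviation of RMLE | 0.528 | 0.382 | 0.268 | 0.115 |

## 4. CONCLUSION

For the Gaussian model with independent sampling and no dominant node, the precision of the exact likelihood can be recovered from sampled data as $\kappa\to\infty$. For large fixed $\kappa$ and $p\le1/2$, the unavoidable worst-case loss has order $1/\kappa$.

Several questions remain. First, our constants are conservative, and we have not studied the tuning of RMLE in finite samples. Second, the upper bound does not cover small $\kappa$, dominant nodes, or snowball sampling. Third, Theorem 3 is a worst-case statement for directed networks, and particular classes of networks may permit a smaller loss. Finally, the estimating function stays unbiased for any uncorrelated mean-zero disturbances, but our efficiency results use normality.

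## APPENDIX

### Appendix A. Useful Lemmas

By scale invariance we take $\sigma=1$ in Appendices A and B. We assume (C1) and $\kappa\ge1$. Constants $c,C$ depend only on $\bar\rho$ and $C_0$, and $\asymp$ means equality up to such constants. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $e_v$ is a coordinate vector. We use repeatedly that

$$F_2/p=F_1/\kappa,\qquad pF_2=\nu/\kappa,\qquad F_1^2\le NF_2.$$

By (C1), the column sums of $W$ are at most $C_0/\bar\rho$. Suppose $0\le X\le W$ entrywise and $r\in\Theta$. Bounding squared spectral norms by products of maximal row and column sums gives

$$\|I-rX\|^2\le4C_0,\qquad \|(I-rX)^{-1}\|^2\le C_0/(1-\bar\rho).$$

Hence the eigenvalues of $\Sigma$, $\Sigma_{11}$, $\Sigma_p$ and $V_\tau$ lie in $[c,C]$. Also, $\|U^{(j)}_\tau\|$, $\|I-V_\tau/\Lambda\|$ and $1-1/\Lambda$ are all at most $\theta_0=1-(1-\bar\rho)/(4C_0^2)$. Put $\theta=(1+\theta_0)/2$ and $c_1=1/\{2\log(1/\theta)\}$, so that $\theta^J\le\kappa^{-1/2}$. The constant $\gamma\ge1$ is chosen in Lemma 4.

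Let $\delta_v=\|e_v^\top W\|^2+\|We_v\|^2$. We have $\|We_v\|^2=\sum_iw_{iv}/d_i$, so the Cauchy–Schwarz inequality gives $\|We_v\|^4\le C\sum_iw_{iv}d_i^{-2}$. Thus

$$\sum_v\delta_v=2F_1,\qquad \sum_v\delta_v^2\le CF_2. \tag{A.1}$$

Define

$$|Z|_*=\|Z\|+\max_v\ \delta_v^{-1/2}\big(\|e_v^\top Z\|+\|Ze_v\|\big).$$

Call $Z$ *thin* if $|Z|_*\le C$ and $|Z_{vv}|\le C\delta_v$ for all $v$. A thin matrix has $\|Z\|_F^2\le CF_1$ and $\|\mathrm{diag}Z\|_F^2\le CF_2$, and hence $E\|Z_{11}\|_F^2\le C\nu$.

**Lemma 1.** *Let $r,t\in\Theta$.*

*(a) The matrices $K=\Sigma-I$, $\dot\Sigma$, $P^*$, $M^*$ and $M^*\Sigma_p$ are thin.*

*(b) We have $\|\Sigma(r)-\Sigma(t)\|_F^2\asymp(r-t)^2F_1$, $\ \|\dot\Sigma\|_F^2\asymp F_1$ and $\mathcal J\asymp\nu$.*

*(c) We have $\|M-B^\top P^*B\|_F^2\le CF_1/\kappa$.*

**Proof.** (a) The matrix $W$ is thin. Transposes and bounded linear combinations of thin matrices are thin. So is $ZGZ'$ when $Z,Z'$ are thin and $\|G\|\le C$. If $Z$ is thin and $\|(I+Z)^{-1}\|\le C$, then $(I+Z)^{-1}-I=-Z+Z(I+Z)^{-1}Z$ is thin. These rules give (a).

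(b) Let $G(u)=W+W^\top-2uW^\top W$. Then

$$\Sigma^{-1}(r)-\Sigma^{-1}(t)=(t-r)G\{(r+t)/2\},\qquad \dot\Sigma=\Sigma G(r)\Sigma .$$

It suffices to show $\|G(u)\|_F^2\asymp F_1=\|W\|_F^2$ on $\Theta$. The upper bound is clear. If $u\le0$, then $G(u)\ge W$ entrywise. If $u>0$, then $G(u)=B^\top(H+H^\top)B$ at $r=u$, and $H\ge W$ entrywise. Either case gives the lower bound.

(c) We have $\|W-W^{(j)}\|_F^2=\sum_{pd_i<\gamma j^2}d_i^{-1}\le\gamma j^2F_1/\kappa$. Telescoping gives

$$\|U_\tau^{(j)}\cdots U_\tau^{(1)}-(I-V_\tau/\Lambda)^j\|_F\le Cj^2\theta^j(F_1/\kappa)^{1/2}.$$

So $R_\tau-V_\tau^{-1}$ is the sum of a matrix of Frobenius norm $O\{(F_1/\kappa)^{1/2}\}$ and a tail of spectral norm $O(\kappa^{-1/2})$. All factors in (2.6) are bounded, and $\|W^{(1)}\|_F^2\le F_1$. Hence $\|P-\Pi P^{*\circ}\Pi\|_F^2\le CF_1/\kappa$.

At most $(\gamma/p)^2F_2$ nodes have $pd_v<\gamma$. By thinness, the Cauchy–Schwarz inequality and (A.1),

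$$\|P^*-\Pi P^{*\circ}\Pi\|_F^2\le CF_2+C\sum_{pd_v<\gamma}\delta_v\le CF_2/p .$$

Since $M=B^\top PB$, this proves (c). ∎

**Lemma 2.** $E\|M^S-M^*_{11}\|_F^2\le C\nu/\kappa$.

**Proof.** Write $\chi_i=1\{i\in S\}$. We first show that thin matrices $Z,Z'$ satisfy

$$E\|Z_{11}Z'_{11}-p(ZZ')_{11}\|_F^2\le CpF_2. \tag{A.2}$$

For $i,j\in S$, the $(i,j)$ entry of the difference is $\sum_k(\chi_k-p)Z_{ik}Z'_{kj}$. The terms with $k\notin\{i,j\}$ are centered, independent, and independent of $\chi_i\chi_j$. As $E\chi_i\chi_j\le p$, their total contribution is at most

$$Cp^2\sum_k\|Ze_k\|^2\|e_k^\top Z'\|^2\le Cp^2F_2.$$

The other terms contribute at most $Cp\sum_{i,j}(Z_{ii}^2Z_{ij}'^2+Z_{ij}^2Z_{jj}'^2)\le CpF_2$. This proves (A.2).

Now $\Sigma_{11}=I+K_{11}$ and $\Sigma_p=I+pK$. By (A.2), we may replace $M_{11}^*\Sigma_{11}$ by $(M^*\Sigma_p)_{11}$. We may then replace $\Sigma_{11}(M^*\Sigma_p)_{11}$ by $(\Sigma_pM^*\Sigma_p)_{11}=\dot\Sigma_{11}$. Each replacement has mean squared error $O(\nu/\kappa)$. Since $\Sigma_{11}$ and its inverse are bounded, the lemma follows. ∎

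For a random complex matrix $Z$, define the seminorm $[Z]$ by

$$[Z]^2=E\|Z-EZ\|_F^2+\sup_{\|G\|\le1}E\big|\mathrm{tr}\{G(Z-EZ)\}\big|^2,$$

where $G$ is nonrandom. It satisfies $[Z^\top]=[Z]$ and $[Z^\circ]\le2[Z]$. For nonrandom $G$, it also satisfies $[GZ]\le\|G\|[Z]$.

**Lemma 3.** *Let $\Sigma=\Sigma(\rho)$. If $Z$ is independent of $(D',D'',Y)$, then*

$$E\big|Y^\top D'ZD''Y-\mathrm{tr}\{(EZ)\Sigma\}\big|^2\le Cp^{-2}\big(\|EZ\|_F^2+[Z]^2\big).$$

*If $Z$ is nonrandom and thin, then $\mathrm{var}\{\mathrm{tr}(D'ZD''\Sigma)\}\le Cp^{-2}F_2$.*

**Proof.** First let $Z$ be nonrandom. Given the selectors, the Gaussian quadratic form has variance at most $C\|D'ZD''\|_F^2$. The expectation of this bound is $O(p^{-2}\|Z\|_F^2)$.

The conditional mean is $\sum_{i,j}D'_{ii}D''_{jj}Z_{ij}\Sigma_{ij}$. Writing each selector entry as one plus a centered variable bounds its variance by

$$Cp^{-2}\Big\{\sum_i\Big(\sum_j|Z_{ij}\Sigma_{ij}|\Big)^2+\sum_j\Big(\sum_i|Z_{ij}\Sigma_{ij}|\Big)^2\Big\}.$$

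This is $O(p^{-2}\|Z\|_F^2)$ by the Cauchy–Schwarz inequality. If $Z$ is thin, then $\Sigma=I+K$ shows that the inner sums are $O(\delta_i)$ and $O(\delta_j)$. This gives the second claim.

For random $Z$, condition on $Z$ and add the variance of $\mathrm{tr}(Z\Sigma)$, which is at most $C[Z]^2$. ∎

Let $\hat M$ be the average of $\tilde M$ over the signs $Q$ alone.

**Lemma 4.** *There are constants $\gamma$ and $r_0>0$ such that, for complex $r$ within distance $r_0$ of $\Theta$,*

$$|P|_*+|M|_*\le C,\qquad [\hat M]^2\le CF_1/\kappa,\qquad [\tilde M]^2\le CF_1 .$$

**Proof.** Transposes are not conjugated, so all these matrices are polynomials in $r$. Put $\omega=(F_1/\kappa)^{1/2}$. Let $X\in\{W^{(j)},W^{(j)\top}\}$, and let $D$ be a selector of rate $p/(25j^2)$ independent of $Z$. For $\|G\|\le1$ we have $|e_v^\top ZGXe_v|\le\|e_v^\top Z\|\|Xe_v\|$. Independence of the entries of $D$ therefore gives

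$$[X(D-I)Z]^2\le\frac{50j^2}{p}\sum_v\|Xe_v\|^2\big\{\|e_v^\top EZ\|^2+E\|e_v^\top(Z-EZ)\|^2\big\}.$$

For the first term in braces, use $\|Xe_v\|^2\le\delta_v$ and (A.1). For the second, use $\|Xe_v\|^2\le Cp/(\gamma j^2)$, which follows from the trimming. We obtain

$$[X(D-I)Z]\le C\big\{j\omega|EZ|_*+\gamma^{-1/2}[Z]\big\}, \tag{A.3}$$

with $C$ independent of $\gamma$.

Let $U=U_\tau^{(j)}$, and let $\hat U$ be its randomized form. The bound (A.3), with a larger constant $C'$ independent of $\gamma$, also holds for $(\hat U-U)Z$. For the quadratic term, this follows from

$$XD_2X^\top D_1Z-XX^\top Z=X(D_2-I)(X^\top D_1Z)+XX^\top(D_1-I)Z$$

and $|X^\top EZ|_*\le C|EZ|_*$. Choose $r_0$ small and $\gamma$ large enough that $\|U\|+C'\gamma^{-1/2}\le\theta$ for every $j$.

Consider $Z_j=\hat U_\tau^{(j)}Z_{j-1}$. At each step, the spectral norm and the column norms of the mean contract by the factor $\theta$. By (2.5), the rows satisfy

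$$\|e_v^\top EZ_j\|\le\theta\|e_v^\top EZ_{j-1}\|+C\delta_v^{1/2}\|EZ_{j-1}\|.$$

Hence $|EZ_j|_*\le C(j+1)\theta^j|EZ_0|_*$. It follows that $[Z_j]\le\theta[Z_{j-1}]+Cj^2\theta^j\omega|EZ_0|_*$, and so

$$[Z_j]\le\theta^j\big\{[Z_0]+Cj^3\omega|EZ_0|_*\big\}.$$

Summing over $j$ shows that randomized multiplication by $R_\tau$ preserves the property

$$|EZ|_*=O(1),\qquad [Z]=O(\omega),$$

uniformly in $J$. By transposition, so does multiplication on the right by $R_\tau^\top$. Randomized multiplication by $B^{(1)}$ or its transpose preserves it by (A.3). So do diagonal deletion and multiplication by $\Pi$. The starting matrix $W^{(1)}$ has the property, and (2.6) uses a fixed number of these operations. This proves the first two bounds.

Using the signs adds the conditionally centered matrix $-QZ^\circ Q$ at the deletion step. For $\|G\|\le1$,

$$E|\mathrm{tr}(GQZ^\circ Q)|^2\le2\sum_{i\ne j}|G_{ji}|^2E|Z_{ij}|^2\le2E\|Z\|_F^2.$$

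Thus $[QZ^\circ Q]^2\le3E\|Z\|_F^2\le CF_1$. Applying (A.3) to the two remaining randomized multiplications gives the last bound. ∎

### Appendix B. Proof of Theorems 1 and 2

Step 1 compares $\Psi_L$ with the efficient score. Step 2 locates the maximizer, and Step 3 expands it. Step 4 proves Theorem 2.

**Step 1 (Score).** All matrices in this step are evaluated at $r=\rho$. For nonrandom $Z$, put

$$T(Z)=p^2E(Y^\top D'ZD''Y\mid S,Y)=Y_1^\top\{Z_{11}-(1-p)\,\mathrm{diag}Z_{11}\}Y_1,$$

and let $T^c(Z)=T(Z)-ET(Z)$. The form $T$ depends only on the symmetric part of its argument. Also $ET(M)=p^2\mathrm{tr}P=0$. By (2.4),

$$\Psi_\infty-s^*=\{\Psi_\infty-T(M)\}+T^c(M-B^\top P^*B)+\{T^c(M^*/2)-s_\rho\}+(s_\rho-s^*).$$

We show that each of the four terms has second moment $O(\nu/\kappa)$.

The first equals $p^2E\{Y^\top D'(\hat M-M)D''Y\mid S,Y\}$. Jensen's inequality and Lemmas 3 and 4 give the bound. For the second term, use Jensen's inequality, Lemma 3 and Lemma 1(c).

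Given $S$, the third term has variance at most $C\|M_{11}^*-M^S\|_F^2+C\|\mathrm{diag}M_{11}^*\|_F^2$. This has expectation $O(\nu/\kappa)$ by Lemma 2 and thinness. Its conditional mean is the centered version of $\frac12p^2E\{\mathrm{tr}(D'M^*D''\Sigma)\mid S\}$. By Lemma 3, that has variance $O(p^2F_2)$.

For the fourth term, $Es_\sigma^2=Np/2$ and

$$2E(s_\rho s_\sigma)=E\,\mathrm{tr}\dot\Sigma_{11}-E\,\mathrm{tr}(\Sigma_{11}^{-1}K_{11}\dot\Sigma_{11})=O(pF_1)+O(\nu)=O(pF_1).$$

Its second moment is therefore $O(pF_1^2/N)=O(pF_2)$.

Finally, Lemmas 3 and 4 give $\mathrm{var}(\psi)\le C\nu$, so $E(\Psi_L-\Psi_\infty)^2\le C\nu/L$. We conclude that

$$E\{\Psi_L(\rho)-s^*\}^2\le C\nu(\kappa^{-1}+L^{-1}). \tag{A.4}$$

**Step 2 (Consistency).** Since $\mathrm{tr}P(r)=0$,

$$\mu(r):=E\Psi_L(r)=p^2\,\mathrm{tr}\big[P(r)\{B(r)\Sigma(\rho)B(r)^\top-I\}\big].$$

On the complex neighborhood in Lemma 4, the matrix in braces has Frobenius norm $O(F_1^{1/2})$. Thus $|\mu(r)|\le C\nu$ there. Lemmas 3 and 4 also give $E|\Psi_L(r)-\mu(r)|^2\le C\nu$ there. Cauchy's integral formula, on a fixed contour around $\Theta$, yields

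$$\sup_\Theta|\mu''|\le C\nu,\qquad E\zeta^2\le C\nu,\qquad\text{where }\ \zeta=\sup_\Theta\big(|\Psi_L-\mu|+|\Psi_L'-\mu'|\big). \tag{A.5}$$

For $r\in\Theta$, we can also write $\mu(r)=p^2\mathrm{tr}[M(r)\{\Sigma(\rho)-\Sigma(r)\}]$. By Lemma 1,

$$\mu(r)=\tfrac12p^2\,\mathrm{tr}[M^*(r)\{\Sigma(\rho)-\Sigma(r)\}]+O(\nu\kappa^{-1/2}|r-\rho|). \tag{A.6}$$

Let $\mathcal K(r)$ be the Kullback–Leibler divergence $\mathrm{KL}\big(N\{0,\Sigma_p(\rho)\}\,\|\,N\{0,\Sigma_p(r)\}\big)$. Differentiation shows that the leading term in (A.6) is $-\mathcal K'(r)$. Both covariance matrices have eigenvalues in $[c,C]$, so

$$\mathcal K(r)\ge c\|\Sigma_p(r)-\Sigma_p(\rho)\|_F^2\ge c\nu(r-\rho)^2.$$

For $\kappa_0$ large enough, integrating (A.6) gives

$$\ell(r)-\ell(\rho)\le-c\nu(r-\rho)^2+\zeta|r-\rho|,\qquad r\in\Theta .$$

Every maximizer therefore satisfies $|\hat\rho-\rho|\le\zeta/(c\nu)$. Hence $E(\hat\rho-\rho)^2\le C/\nu$.

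**Step 3 (Efficiency).** Put $\beta=-\mu'(\rho)=p^2\mathrm{tr}(M\dot\Sigma)$. By (A.6), $\beta=\mathcal J+O(\nu\kappa^{-1/2})$, so $\beta\asymp\nu$ for $\kappa_0$ large.

Under parameters $(t,\sigma^2)$, the statistic $\Psi_L(\rho)$ has mean $\sigma^2p^2\mathrm{tr}\{M(\rho)\Sigma(t)\}$. Differentiating at $(\rho,1)$ gives $E\{\Psi_L(\rho)s_\rho\}=\beta$ and $E\{\Psi_L(\rho)s_\sigma\}=0$. Thus $E\{\Psi_L(\rho)s^*\}=\beta$.

Taking $L=\infty$ in (A.4) now shows that $|\beta-\mathcal I|\le C(\nu\mathcal I/\kappa)^{1/2}$. It follows that $\mathcal I\asymp\nu$ and $\mathcal I=\mathcal J+O(\nu\kappa^{-1/2})$. This completes part (a).

Under (C2), $\hat\rho$ is interior with probability tending to one, and then $\Psi_L(\hat\rho)=0$. By (A.5), $\Psi_L'=-\beta+O_p(\nu^{1/2})$ uniformly between $\rho$ and $\hat\rho$. The mean value theorem gives

$$\mathcal I^{1/2}(\hat\rho-\rho)=\mathcal I^{1/2}\Psi_L(\rho)/\beta+O_p(\nu^{-1/2}).$$

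The orthogonal projection of $\Psi_L(\rho)$ on $s^*$ is $\beta s^*/\mathcal I$. Define

$$\Delta=\mathcal I^{1/2}\beta^{-1}\{\Psi_L(\rho)-\beta s^*/\mathcal I\}.$$

Then $\Delta$ is centered and orthogonal to $s^*$. By (A.4),

$$E\Delta^2\le\mathcal I\beta^{-2}E\{\Psi_L(\rho)-s^*\}^2\le C(\kappa^{-1}+L^{-1}).$$

All the bounds are uniform, and $x\mapsto\min(x^2,b)$ is bounded and Lipschitz. This proves (2.8) and Theorem 1.

**Step 4 (Asymptotic Normality).** As $\kappa,L\to\infty$, Steps 1 and 3 give $\mathcal I^{1/2}(\hat\rho-\rho)=\mathcal I^{-1/2}s_\rho+o_p(1)$. Given $S$, the score $s_\rho$ is a sum of independent centered chi-square variables with bounded weights. Its conditional variance is $\mathcal I_S=\frac12\mathrm{tr}(M^S\dot\Sigma_{11})$. By Lemma 2,

$$\mathcal I_S=\tfrac12\sum_{i,j}\chi_i\chi_jM^*_{ij}\dot\Sigma_{ij}+O_p(\nu\kappa^{-1/2}).$$

The first term has mean $\mathcal J+O(pF_2)$. Changing $\chi_v$ changes it by $O(\delta_v)$, so its variance is $O(pF_2)$ by the Efron–Stein inequality. Thus $\mathcal I_S/\mathcal I\to_p1$. Lyapunov's theorem, applied conditionally on $S$, gives the normal limit.

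Lastly, $-\Psi_L'(\hat\rho)/\mathcal I\to_p1$ by Step 3. The statistic $Y_1^\top Y_1$ has mean $Np\{1+O(F_1/N)\}$ and variance $O(Np)$. Since $F_1/N\le p/\kappa\to0$ and $Np\ge\nu\to\infty$, we have $Y_1^\top Y_1/n\to_p1$. This proves Theorem 2. ∎

### Appendix C. Proof of Theorem 3

We put a prior on the network and bound the information that is lost by hiding it. This follows the missing information principle of Orchard and Woodbury (1972). We use two published inequalities.

* **Hypercontractivity** (Janson, 1997, Theorem 5.10). A polynomial $q$ of degree at most two in Gaussian variables satisfies $Eq^4\le81(Eq^2)^2$.
* **The van Trees inequality** (Gill and Levit, 1995). Let a smooth model have Fisher information $I(u)$. Let $f$ be an absolutely continuous prior density on a compact interval, vanishing at its endpoints. Then every estimator satisfies $E(\check u-u)^2\ge\{EI(u)+\int f'^2/f\}^{-1}$. We apply this only to finite mixtures of smooth nonsingular Gaussian families.

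**Step 1 (Networks).** We describe one component, with $h=h_k$. Fix a small constant $\lambda\le1/2$, and then take $h_0$ large. Put $g=\lfloor\lambda h\rfloor$. There are three kinds of nodes.

* There are $2h$ *leaders*, arranged in pairs $(t,+1),(t,-1)$ for $1\le t\le h$. Each follows all leaders outside its own pair.
* There are $g$ *anchors*. Each follows $(t,+1)$ for every $t$. For an anchor $i$, put $x_{it}=1$.
* There are $g$ *probes*. Probe $i$ follows $(t,x_{it})$ for every $t$, where $x_{it}\in\{-1,1\}$.

We call the anchors and probes *followers*. The family $\mathcal W$ consists of all choices of the probes' signs in all components.

The leader block of $W$ is doubly stochastic, and nobody follows a follower. So every power of $W$ has column sums at most $2$, and (C1) holds with $C_0=2/(1-\bar\rho)$. Moreover,

$$\nu\asymp mp^2,\qquad \nu/\kappa\asymp\sum_{k=1}^m p/h_k. \tag{A.7}$$

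Within a component, $w_{ij}\le1/h$ and $\delta_v\le3/h$. Each of $K$, $\dot\Sigma$ and $\ddot\Sigma$ is a bounded multiple of $W+W^\top$ plus terms $XGX'$, with $X,X'\in\{W,W^\top\}$ and $\|G\|\le C$. Their entries are therefore $O(1/h)$. The same holds for $\Sigma_{11}^{-1}-I=-K_{11}+K_{11}\Sigma_{11}^{-1}K_{11}$.

The prior is independent across probes and components. Probe $i$ draws a uniform sign $\xi_i$. Given $\xi_i$, its signs $x_{it}$ are independent with mean $\eta\xi_i$, where $\eta^2=1/(64ph)$.

**Step 2 (Information with a Known Network).** For a given $W$, let $I_{\rho\rho}$, $I_{\rho\sigma}$ and $I_{\sigma\sigma}$ be the second moments of $(s_\rho,s_\sigma)$. Then

$$\mathcal I=I_{\rho\rho}-I_{\rho\sigma}^2/I_{\sigma\sigma},\qquad I_{\sigma\sigma}=Np/2\ge m .$$

By the entry bounds and $ph\ge1$, each component contributes $O(p^2)$ to $I_{\rho\rho}$ and $O(p)$ to $I_{\rho\sigma}$. The same bounds hold for the derivatives of these contributions in $\rho$.

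Let bars denote prior means at $\rho_0$. Define

$$\alpha=\bar I_{\rho\sigma}/I_{\sigma\sigma},\qquad \mathcal I_0=\bar I_{\rho\rho}-\bar I_{\rho\sigma}^2/I_{\sigma\sigma}.$$

Then $|\alpha|\le Cm/N\le C\min(p,1/h_0)$ and $\mathcal I_0\le C\nu$. For $h_0$ large, Lemma 1 and $F_2\le F_1/h_0$ also give

$$\mathcal I_0=E(s_\rho-\alpha s_\sigma)^2\ge cp^2E\|(\dot\Sigma-\alpha K)^\circ\|_F^2\ge c\nu .$$

Consider the submodel

$$\rho=\rho_0+u,\qquad \log\sigma^2=-\alpha u,\qquad |u|\le w=\tfrac12(b/\mathcal I_0)^{1/2}.$$

Since $w\to0$, the derivative bounds show that its prior mean information with $W$ known is $\mathcal I_0\{1+o(1)\}$, uniformly in $u$. The components are independent and $m\to\infty$. Chebyshev's inequality therefore also gives

$$\sup_{|u|\le w}\big|\mathcal I(W,\rho_0+u)/\mathcal I_0-1\big|\to0\quad\text{in prior probability}. \tag{A.8}$$

**Step 3 (The Hidden Covariance).** Work in one component. Let $\mathcal T$ be the set of leader pairs with neither member sampled. Give the statistician the roles of all nodes and

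$$\mathcal G=\big(S,\ (x_{it}:t\notin\mathcal T)\big).$$

This determines all observed links and degrees, so it can only help.

A follower's response is

$$Y_i=\varepsilon_i+\rho\bar Y+\frac{\rho}{2h}\sum_tx_{it}\{\varepsilon_{(t,+1)}-\varepsilon_{(t,-1)}\},$$

where $\bar Y$ is the mean response of the leaders. The pair sums of the leaders' responses depend only on the pair sums of their disturbances. For $t\in\mathcal T$, the difference in braces is thus independent of everything else that enters $Y_1$.

Let $x'$ be a conditionally independent copy of $x$ given $\mathcal G$. Write $\Sigma_x$ and $\Sigma_{x'}$ for the two versions of $\Sigma_{11}$. Then

$$\Sigma_x-\Sigma_{x'}=\rho^2\Gamma,\qquad \Gamma_{ij}=\frac1{2h^2}\sum_{t\in\mathcal T}(x_{it}x_{jt}-x'_{it}x'_{jt})$$

for sampled followers $i,j$, and the other entries of $\Gamma$ vanish. In particular, $\|\Gamma\|_F\le2\lambda$.

We need a lower bound on $E\|\Gamma\|_F^2$. Fix a probe $i$ and condition on $S$. Let $f_\pm$ be the distributions of its revealed signs given $\xi_i=\pm1$. By the Cauchy–Schwarz inequality,

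$$E\{\mathrm{var}(\xi_i\mid\mathcal G)\mid S\}=\sum\frac{2f_+f_-}{f_++f_-}\ge\Big(\sum\sqrt{f_+f_-}\Big)^2=(1-\eta^2)^{h-|\mathcal T|}\ge1-\eta^2(h-|\mathcal T|).$$

We have $E(h-|\mathcal T|)\le2ph$. Since $p\le1/2$, we also have $E|\mathcal T|^2\ge h^2/16$. Consequently,

$$E\,\mathrm{var}\Big(\sum_{t\in\mathcal T}x_{it}\,\Big|\,\mathcal G\Big)\ge\eta^2E\{|\mathcal T|^2\mathrm{var}(\xi_i\mid\mathcal G)\}\ge\eta^2h^2/32.$$

There are $g^2$ probe–anchor pairs. Each is sampled with probability $p^2$, independently of $(\mathcal T,x,x')$. Hence

$$E\|\Gamma\|_F^2\ge\frac{g^2p^2\eta^2}{64h^2}\ge c\lambda^2p/h. \tag{A.9}$$

**Step 4 (The Lost Information).** Let $\varphi_x$ be the density of $N(0,\sigma^2\Sigma_x)$, and let $s_x=\partial_u\log\varphi_x$. The polynomial $q=s_x-s_{x'}$ has quadratic part $y^\top\Omega y/2$, where

$$\Omega=\partial_u\big(\sigma^{-2}\rho^2\Sigma_x^{-1}\Gamma\Sigma_{x'}^{-1}\big)=\frac{\rho^2}{\sigma^2}\,\Sigma_x^{-1}\Big\{\Big(\frac2\rho+\alpha\Big)\Gamma-\dot\Sigma_x\Sigma_x^{-1}\Gamma-\Gamma\Sigma_{x'}^{-1}\dot\Sigma_{x'}\Big\}\Sigma_{x'}^{-1}.$$

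The entries of $\dot\Sigma_x\Sigma_x^{-1}$ are $O(1/h)$. Its columns indexed by followers therefore form a matrix of Frobenius norm $O(\lambda^{1/2})$, and likewise for $x'$. The matrix in braces thus has Frobenius norm at least

$$(2-|\alpha|-C\lambda^{1/2})\|\Gamma\|_F\ge\|\Gamma\|_F,$$

for $\lambda$ small and $h_0$ large. Eventually $|\rho|\ge|\rho_0|/2$ throughout the submodel, and then $\int q^2\varphi_x\ge c\|\Gamma\|_F^2$.

By Pinsker's inequality, $\int(\varphi_x-\varphi_{x'})_+\le C\|\Gamma\|_F\le C\lambda$. The Cauchy–Schwarz inequality and hypercontractivity give, for $\lambda$ small,

$$\int q^2\min(\varphi_x,\varphi_{x'})\ge\int q^2\varphi_x-\Big(C\lambda\int q^4\varphi_x\Big)^{1/2}\ge\frac12\int q^2\varphi_x .$$

The score of the data $(\mathcal G,Y_1)$ is $\bar s=E(s_x\mid\mathcal G,Y_1)$. By the symmetry between $x$ and $x'$, the information lost in this component is

$$\begin{aligned}E(s_x-\bar s)^2&=\frac12E\int\{(s_x-\bar s)^2\varphi_x+(s_{x'}-\bar s)^2\varphi_{x'}\}\\&\ge\frac14E\int q^2\min(\varphi_x,\varphi_{x'})\ \ge\ cp/h .\end{aligned}$$

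The last inequality uses (A.9), with $\lambda$ now fixed. Information adds over independent components. By (A.7) and Step 2, the enlarged data have information at most $\mathcal I_0\{1-c/\kappa+o(1)\}$, uniformly for $|u|\le w$.

**Step 5 (Risk).** Give $u$ the prior density $w^{-1}\cos^2\{\pi u/(2w)\}$ on $[-w,w]$. Its Fisher information is $\pi^2/w^2=4\pi^2\mathcal I_0/b$. Let $\check u$ be $\check\rho-\rho_0$ clipped to $[-w,w]$. Then

$$\min\{\mathcal I_0(\check\rho-\rho)^2,b\}\ge\mathcal I_0(\check u-u)^2.$$

By the van Trees inequality, the prior expectation of the right side is at least

$$\{1-c/\kappa+4\pi^2/b+o(1)\}^{-1}\ge1+c/\kappa-4\pi^2/b-o(1).$$

The truncated loss is bounded, so (A.8) lets us replace $\mathcal I_0$ in it by $\mathcal I$ at a cost of $o(1)$. The supremum in (2.9) is at least this prior average. ∎
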